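\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Invalidation-aware Transaction Fee Mechanism Design: Near-Tight Bounds on Inclusion List Size and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fork-Choice Enforced Inclusion Lists (FOCIL) let a committee force transactions into an Ethereum block. Stouka, Ma and Thiery found that the block producer's cheapest way around the committee is usually to fill the lists with fake transactions and then invalidate them. We determine how well any Transaction Fee Mechanism (TFM) or listing rule can resist this attack. In our model, submitting transactions is free, only executed transactions pay, the producer orders the block, and validity depends on the sender and on at most $d$ other state cells. Suppose that excluding a transaction for $T$ slots, without touching its own cells, should take more than $f$ state writes per slot on average, where $f\ge d/T$. We prove that the necessary and sufficient total list capacity is
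\[
\binom{f+d/T+1}{f}
\]
up to polylogarithmic factors. The lower bound holds for every fee the victim may offer, even if the includers are honest and coordinated. The upper bound is attained by a polynomial-time sampling rule. It needs honest includers who serve for all $T$ slots, but neither communication nor a common mempool. For fixed $d\geq1$ and $T$, capacity $K$ therefore forces about $K^{T/(T+d)}$ writes per slot, and a delay logarithmic in $K$ is necessary and sufficient to make this number linear. For one slot and a fee-respecting version of the guarantee, we find the capacity exactly. We also give a TFM that attains it in equilibrium when includers share a mempool, processing is costless, and user transactions neither conflict nor congest the block.
\end{abstract}

\section{Introduction}

A party that alone decides the contents of a block can be paid to leave a transaction out. Ethereum's response is FOCIL \cite{focil}, in which $m$ \emph{includers} each publish a list of at most $c_{Incl}$ transactions that the \emph{block producer} must respect. The hope is that a larger committee makes censorship proportionally more expensive.

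\paragraph{Multiple proposer TFM design and overview of \cite{smt}}
Stouka, Ma and Thiery \cite{smt} extend Roughgarden's framework \cite{rough} to FOCIL and compute the bribes that two fee mechanisms withstand. In uncongested blocks, their thresholds are usually set by one attack. The producer sends fake transactions to the mempool, the includers list them instead of the target, and the producer then makes them invalid. The fakes are never executed, so their fees are never paid. If the producer is sure to build the block, the attack takes one invalidating transaction. It takes at most $c_{Incl}$ of them if each list may contain only one transaction per sender. Neither bound grows with the committee or with the victim's fee. This leaves open whether a better mechanism would remove the attack.

\paragraph{Account abstraction}
The question is harder when validity depends on state outside the sender's account, such as a fee sponsor or a keystore. One such dependency defeats both obvious defenses. If the lists must have distinct senders, the producer submits fakes that share a dependency and invalidates all of them with one write. If the listed transactions must not share any state, the producer submits a single higher-fee fake that shares the victim's dependency. It blocks the victim and is again invalidated with one write. Current proposals restrict the state that validation may read \cite{erc7562,eip8369}. We know of no earlier result on what can be achieved with a given amount of such state.

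\subsection{Our results}

Let $K$ be the total capacity of the lists in one slot, and let validity depend on the sender and on at most $d$ other cells. We call a listing rule \emph{$(f,T,\delta)$-resistant} if, except with probability $\delta$, excluding a transaction from $T$ approved blocks without touching its cells takes more than $fT$ writes. Put
\[
h=\frac dT,\qquad \Phi=\binom{f+h+1}{f}=\prod_{i=1}^{f}\Big(1+\frac{h+1}{i}\Big).
\]
The lower bounds assume that fakes are free to submit, that only executed transactions pay, and that the producer orders the block.

\paragraph{Overview: $T$ slots divide the number of dependencies by $T$}
Our main result is that, for $f\ge h$, the smallest capacity $K^*$ of a resistant rule satisfies
\[
\frac{1-\delta}{174}\,\Phi\ \le\ K^*\ \le\ O\Big((h+1)^{3/2}\log\frac{2(d+1)\Phi}{\delta}\Big)\,\Phi .
\]
In this range $h=O(\log\Phi)$, so the gap is polylogarithmic.

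The lower bound (Theorem~\ref{th:lower}) applies to every randomized, coordinated and history-dependent rule, and so to the includers' behavior under every TFM. For fixed $d\ge1$ and $T$, the cost of censoring the worst-case target grows at most like $m^{T/(T+d)}$, whatever fee it offers. In particular, no fee mechanism makes it linear in $m$.

The upper bound (Theorem~\ref{th:upper}) comes from a simple rule. To fill a list position, an includer trusts each cell with a small probability and lists a pending transaction all of whose cells are trusted. The includers must follow the rule and keep their seats for the $T$ slots. They need not communicate, and the producer may show each of them different fakes. For fixed $d\geq1$, the number of forced writes per slot is linear in $K$ exactly when $T=\Omega(\log K)$ (Corollary~\ref{cor}). Appendix~\ref{app:var} treats mempools of bounded size, where logarithmic delay suffices even for unrestricted validity conditions.

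\paragraph{Overview: one slot, exactly and in equilibrium}
Suppose that $T=1$ and that writes count only when they affect transactions that outrank the target by fee. The optimal capacity with zero error is then exactly $\binom{f+d+1}{d+1}$ (Theorem~\ref{th:exact}). With $K=1024$, the best rule forces $1024$ writes for $d=0$, but only $44$, $17$ and $11$ for $d=1,2,3$. The optimal list is a greedy basis of a matroid. We use this to build a TFM under which rational includers choose it (Theorem~\ref{th:tfm}). That theorem assumes a common mempool, zero processing costs, no congestion and no conflicts among user transactions.

We do not prove that the multi-slot rule is incentive compatible. We also do not raise the price of the other ways to censor, which are bribing the includers, filling the block and forfeiting the block.

\section{Other Related Works}

Fox, Pai and Resnick \cite{fpr} show that conditional tips make the cost of bribing $m$ concurrent proposers linear in $m$. AUCIL \cite{aucil} and Saraf et al.\ \cite{saraf} study the bribery of rational proposers with limited capacity. Our lower bound needs no bribe to any includer. Spiesberger and Hartenstein \cite{fairfil} change the architecture, so that a builder must disclose every transaction it omits. Mempool flooding with transactions that never pay is a known denial-of-service technique \cite{deter,specdos}, and Wadhwa et al.\ \cite{perils} study fake transactions in fee mechanisms for parallel execution. None of these works bounds list capacity in terms of validity dependencies. Our TFM borrows the equal division of fees from Garimidi, Heimbach and Roughgarden \cite{ghr}.

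The combinatorics of the one-slot case is classical. Theorem~\ref{th:exact} is the skew form \cite{frankl} of Bollob\'as's set-pair inequality \cite{bollobas}, translated to inclusion lists. Its linear-algebra proof follows \cite{lovasz,alon}, and the greedy basis is the standard way to compute a representative family \cite{flps}. What is new in that case is the translation and the TFM.

The multi-slot theorems concern an interactive form of representative families that we have not found in the literature. The proof of the upper bound uses random separation \cite{ccc}, Clarkson-style repeated sampling \cite{clarkson}, sample compression \cite{lw} and the sampler of Karp, Luby and Madras \cite{klm}. Trade-offs between rounds and queries are known for finding a hidden edge \cite{kn}. There the graph is unknown, whereas here the mempool is known and an adversary deletes from it.

\section{Background}

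In FOCIL, the includers publish their lists and the producer then builds the block. Attesters approve the block only if every listed transaction has been executed or is invalid at the end of the block. The conditional version also excuses a full block. We do not model the block size, so the lists always bind. Filling the block is a separate option for the producer, and it is priced in \cite{smt}.

A TFM in \cite{smt} consists of allocation rules, payment rules and a burning rule, for which we take EIP-1559. Payments depend only on the history, on the block, and on which lists contain the transactions of the block. No sender pays more than it bids. A TFM is \emph{DSIC} if users have dominant bids when the includers and the producer follow the allocation rules. It is \emph{MCBN} if following the allocation rule, with no fake transactions, is a best response for each includer when everyone else does so. It is \emph{MBBN} if the same holds for the producer. The last two properties are stated relative to a set of bribes.

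\section{Invalidation-aware Transaction Fee Mechanism Design}

\paragraph{State and transactions}
The state is divided into an unlimited number of \emph{cells}. A transaction $t$ has a \emph{footprint} $R_t$, which consists of its sender cell and at most $d$ other cells, called its \emph{dependencies}. Includers know the footprints. A valid transaction stays valid until a cell of its footprint is written. Changes that cannot invalidate anything, such as an incoming transfer, are not writes. Executing a transaction writes its sender cell, and possibly other cells. All transactions take one list position. The plain accounts of \cite{smt} are the case $d=0$.

\paragraph{Phases}
At the start, each includer has a finite \emph{view} of the mempool, consisting of valid transactions. The target $t$ belongs to every view. Then, in each slot $i=1,\dots,T$:
\begin{enumerate}
\item The includers list a total of at most $K$ valid transactions from their views. A \emph{listing rule} specifies this choice. It may be randomized and may depend on the earlier lists and blocks.
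\item The producer sees the lists and builds a block. We write $X_i$ for the set of cells that the block writes.
\end{enumerate}
If the block is approved, then $X_i$ meets the footprint of every listed transaction. This is the only fact about approval that Theorems~\ref{th:upper} and~\ref{th:exact} use for their upper bounds.

\paragraph{Payments and costs}
Writing a cell burns $r$. The producer may put his own transactions first, and they need bid nothing beyond the burn. A transaction that is not executed pays nothing.

The producer can submit for free any number of valid fakes from fresh sender cells that he controls, with any bids and any dependencies. He may choose a fake to be valid exactly as long as its footprint is unwritten. Includers cannot tell who controls a cell. In the notation of \cite{smt} this is the case $\gamma=0$. Free senders model, for example, unused addresses whose fees are sponsored.

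\paragraph{Properties}
Throughout, $f,T\ge1$ are integers and $0\le\delta<1$.

\begin{definition}[Resistant]\label{def:res}
A listing rule is \emph{$(f,T,\delta)$-resistant} if, for all views, every target $t$ and every producer strategy, the following event has probability at most $\delta$: all $T$ blocks are approved, no $X_i$ meets $R_t$, and $\sum_i|X_i|\le fT$.
\end{definition}

If nobody else writes the cells of $t$, then some $X_i$ meets $R_t$ exactly when $t$ is executed. All writes are counted, because fakes can depend on cells that other users write. If users make $W$ of the writes, a resistant rule makes a censoring producer burn at least $r(fT+1-W)$, except with probability $\delta$.

For one slot we also ask that a user can escape other traffic by outbidding it, in the spirit of the fair-under-congestion property of \cite{smt}. Rank the transactions by decreasing fee, with a fixed rule for ties.

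\begin{definition}[Strongly resistant]
A one-slot rule for a common view is \emph{strongly $(f,\delta)$-resistant} if it satisfies Definition~\ref{def:res} when a written cell is counted only if it lies in the footprint of a transaction ranked above $t$.
\end{definition}

\section{Listing Rules and TFMs for FOCIL}

This section describes the attack and two defenses. Table~\ref{tab} summarizes the bounds. The formal statements and proofs are in Appendices~\ref{app:lower} to~\ref{app:var}.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
 & Slots & Total capacity & Includers\\ \hline
Necessary, $f\ge h$ & $T$ & $(1-\delta)\Phi/174$ & any\\
Sampling Rule & $T$ & $3(h+1)^{3/2}\Lambda\,\Phi$ & honest, arbitrary views\\
Necessary, strong version & $1$ & $(1-\delta)\binom{f+d+1}{d+1}$ & any\\
Basis TFM & $1$ & $\binom{f+d+1}{d+1}$ & rational, common view
\end{tabular}
\caption{Overview of results. The factor $\Lambda$ is logarithmic and is defined in (\ref{eq:Lambda}). The incentive properties of the Basis TFM need the assumptions of Theorem~\ref{th:tfm}.}
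\label{tab}
\end{table}

\subsection{The Camouflage Attack}
The producer surrounds the target with fakes that copy its bid and share some of its dependencies, so that all of them look equally likely to be the victim. The dependencies encode a $T$-digit name. In slot $i$ he invalidates everything that differs from the target in digit $i$. He then invalidates the few remaining listed fakes through their sender cells. The includers learn one digit per slot, and each digit uses only $d/T$ dependencies.

\subsection{Sampling Rule}
\paragraph{Components of the Sampling Rule}
Each includer keeps the view it had at the start. A transaction of that view is \emph{alive} if no cell of its footprint has been written since then. Let
\[
\rho=\frac{h+1}{f+h+1}.
\]
In each slot, the includer fills each of its list positions independently, as follows.
\begin{enumerate}
\item Draw a set $S$ that contains each cell independently with probability $\rho$, conditioned on $S$ containing the footprint of some alive transaction.
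\item List the highest-ranked alive transaction whose footprint lies in $S$.
\end{enumerate}
The rule restarts every $T$ slots, so a new transaction is protected within $2T$ slots. If all views are equal, the committee may change from slot to slot.

\paragraph{Properties of the Sampling Rule}
The analysis follows the probability that an unconditioned $S$ contains an alive footprint. To invalidate all samples cheaply, the producer must also invalidate most of what could have been sampled, and so this probability falls in each slot. It cannot fall below the probability that $S$ contains $R_t$. A sharper form of this floor, for the last slot, accounts for the sender cell. It gives the exponent $1+d/T$ that matches the attack.

\subsection{Basis TFM}
\paragraph{Allocation rule of the Basis TFM}
Identify the cells with distinct elements of a field. To a cell $z$ associate the linear form $\lambda_z(y)=y_0+y_1z+\dots+y_fz^f$. To a transaction $t$ associate the polynomial
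\[
v_t=\prod_{z\in R_t}\lambda_z ,
\]
repeating the sender's factor until the degree is $d+1$. The \emph{greedy basis} of a set of transactions is obtained by scanning it in order of rank and keeping each transaction whose polynomial is not spanned by those already kept.

The includers divide the greedy basis of the mempool among their lists. The producer executes every valid transaction. For $d=0$, the rule lists the $f+1$ best transactions with distinct senders across the whole committee.

\paragraph{Bid structure and payment rule of the Basis TFM}
Bids are as in the Double TFM of \cite{smt}, so each transaction offers a producer fee and a committee fee. Ranks are determined by the committee fee. Every executed transaction pays the burn and its producer fee. Among the transactions that are both executed and listed, those in their greedy basis also pay their committee fee, which is divided equally among the $m$ includers.

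\section{Conclusion}
When fakes are free, only executed transactions pay and the producer orders the block, fees cannot buy worst-case protection against invalidation. That protection is set by list capacity, delay and the number of dependencies, and we have determined the relation among them up to polylogarithmic factors. A design that is to do better must change an assumption. It could charge at listing time, charge whoever invalidates a listed transaction, or limit the producer's control of the order. It remains open to close the polylogarithmic gap, to treat $f<d/T$ for $T>1$, and to support the multi-slot rule with fees.

\appendix

\section{Notation}
Recall that $h=d/T$ and $\rho=(h+1)/(f+h+1)$. For $K\ge f$ and $\delta>0$, let
\begin{equation}\label{eq:Lambda}
\Lambda=\ln\frac{K(d+1)}{f}+4+\frac{4\ln(2/\delta)}{T}.
\end{equation}
Bernoulli's inequality gives $(1+\frac1{h+i})^{h+1}\le1+\frac{h+1}{i}\le(1+\frac1i)^{h+1}$. Multiplying over $i\le f$,
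\begin{equation}\label{eq:Phi}
\Big(1+\frac f{h+1}\Big)^{h+1}\le\Phi\le(f+1)^{h+1}.
\end{equation}
In particular, $h=O(\log\Phi)$ when $f\ge h$. Stirling's formula states that $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\vartheta/(12x)}$ for some $\vartheta\in(0,1)$. Applied to $\Phi=\Gamma(f+h+2)/(\Gamma(f+1)\Gamma(h+2))$, it gives
\begin{equation}\label{eq:stirling}
\rho^{-(h+1)}(1-\rho)^{-f}\le e^{1/6}\sqrt{2\pi(h+1)}\;\Phi\le3\sqrt{h+1}\;\Phi .
\end{equation}

\section{The Camouflage Attack}\label{app:lower}

\begin{theorem}\label{th:lower}
Let $f\ge h$ and $K<(1-\delta)\Phi/174$. Then no listing rule of capacity $K$ is $(f,T,\delta)$-resistant, even with a common view and shared randomness. More precisely, for every TFM, listing rule and bid, there is a target with that bid which the producer can exclude from $T$ approved blocks with probability greater than $\delta$, at a cost of at most $rfT$.
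\end{theorem}

\begin{proof}
\emph{Parameters.} Let $a=\lfloor h\rfloor$, $\beta=h-a$ and $k=\beta T=d-aT$, so that $k<T$. Let $y=f/(a+1)$ and $u=f-\lceil y\rceil\ge0$. Let $n\ge1$ be the largest power of two with $2n-1\le\lceil y\rceil$. Put
\[
b=\lfloor\beta\log_2n\rfloor,\qquad P=\binom{u+a}{a}2^b .
\]

\emph{The mempool.} Take disjoint groups of cells $U_1,\dots,U_T$ of size $u+a$ and $V_1,\dots,V_k$ of size $n$. Index each $V_j$ by the strings of $\log_2n$ bits. A \emph{label} consists of an $a$-subset $A_i$ of each $U_i$ and one cell of each $V_j$, so it has $d$ cells. For each label, the mempool contains $Q$ transactions with these dependencies. All transactions have the given bid and distinct fresh senders, and each is valid exactly as long as its footprint is unwritten.

Concatenate the indices of the $k$ cells from $V_1,\dots,V_k$, and cut the first $Tb\le k\log_2n$ bits into $T$ pieces of $b$ bits. The $i$th \emph{digit} of a transaction is the pair formed by $A_i$ and the $i$th piece. It takes $P$ values.

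Choose the target $t$ uniformly from the mempool. Its digits, and its index among the $Q$ copies of its label, are independent and uniform. All other transactions are fakes, and the producer controls every cell outside $R_t$. The includers' initial view is the same for every choice of $t$.

\emph{The strategy.} In slot $i$ the producer does two things.
\begin{enumerate}
\item He writes each unwritten cell of the groups that occurs in no label agreeing with $t$ in digits $1,\dots,i$.
\item He writes the sender cell of each listed transaction that agrees with $t$ in these digits.
\end{enumerate}
A label that differs from $t$ in one of these digits contains a cell written in step 1, in this slot or earlier. So every listed transaction becomes invalid and the block is approved. Step 1 never touches $R_t$. Over all slots it writes at most $Tu+k(n-1)\le T(u+n-1)$ cells.

The producer fails if $t$ is listed, or if step 2 needs more than $Tn$ writes in total. In the second case he abandons the attack. If neither happens, he has written at most $T(u+2n-1)\le fT$ cells, none of them in $R_t$, and has paid only for these writes.

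\emph{The probability of failure.} Consider the process in which both steps are always carried out, even on $t$. It coincides with the real process until the producer fails. In it, the lists of slot $i$ depend only on the includers' randomness and on the first $i-1$ digits of $t$. Each listed transaction therefore agrees with $t$ in digit $i$ with probability $1/P$, and equals $t$ with probability at most $1/(PQ)$.

Step 2 thus makes at most $TK/P$ writes in expectation. By Markov's inequality and a union bound, the producer fails with probability at most
\begin{equation}\label{eq:fail}
\frac{K}{Pn}+\frac{TK}{PQ}.
\end{equation}
The same bound holds for some fixed target. Since $Q$ is arbitrary, it remains to show that $Pn\ge\Phi/174$.

\emph{The estimate.} We have $u=\lfloor fa/(a+1)\rfloor\ge(f-1)a/(a+1)$, so $u+i\ge\frac a{a+1}(f-1+i)$ for $i\ge1$. Using $(\frac a{a+1})^a\ge1/e$ and $f\ge a$,
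\[
\binom{u+a}{a}\ge\frac1e\binom{f-1+a}{a}=\frac1e\cdot\frac f{f+a}\binom{f+a}a\ge\frac1{2e}\binom{f+a}a .
\]
The maximality of $n$ gives $4n\ge1+y$. By Bernoulli's inequality,
\[
\frac{\Phi}{\binom{f+a}a}=\prod_{i=1}^f\Big(1+\frac{1+\beta}{i+a}\Big)\le\prod_{i=1}^f\Big(1+\frac1{i+a}\Big)^{1+\beta}=(1+y)^{1+\beta}\le16\,n^{1+\beta}.
\]
Since $2^b\ge n^\beta/2$, we obtain $Pn\ge\Phi/(64e)\ge\Phi/174$.
\end{proof}

\section{Sampling Rule}\label{app:upper}

\subsection{Formal Definition of the Sampling Rule}
Let $\F$ be a nonempty finite set of transactions. Let $S$ contain each cell independently with probability $\rho$, and define
\[
g(\F)=\Pr[R_\ell\subseteq S\text{ for some }\ell\in\F].
\]
When this event occurs, the \emph{winner} is the highest-ranked such $\ell$. Let $\mu_\F$ be the law of the winner, conditioned on the event. The rule fills each position with an independent sample from $\mu_\F$, where $\F$ is the includer's set of alive transactions.

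Sampling takes expected polynomial time, as in \cite{klm}. Pick $\ell\in\F$ with probability proportional to $\rho^{|R_\ell|}$, draw $S$ conditioned on $R_\ell\subseteq S$, and accept if $\ell$ is the winner. Only cells that occur in $\F$ need to be drawn. An accepted sample has law $\mu_\F$, and the acceptance probability is $g(\F)/\sum_\ell\rho^{|R_\ell|}\ge1/|\F|$.

For a finite set $X$ of cells, $\F-X$ denotes the members of $\F$ whose footprints avoid $X$. For a law $\mu$ on transactions, $\mu[X]$ denotes the probability that the footprint of a sample avoids $X$. A transaction $\ell$ is a \emph{rival} of the target $t$ if $R_\ell\not\subseteq R_t$. If a non-rival is listed, every approved block writes a cell of $R_t$.

\subsection{Properties of the Sampling Rule}

\begin{lemma}\label{lem:sampler}
Let $t\in\F$, let $X$ be disjoint from $R_t$, and let $\nu$ be the probability that a sample from $\mu_\F$ is not a rival of $t$. Then
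\begin{align}
\mu_\F[X]&\ge(1-\rho)^{|X|}\,\frac{g(\F-X)}{g(\F)},\label{eq:a}\\
\mu_\F[X]+\frac\nu\rho&\ge(1-\rho)^{|X|}\,\frac{\rho^d}{g(\F)}.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
The event that $S$ avoids $X$ is independent of the event that $S$ contains a footprint from $\F-X$. When both occur, the winner exists and avoids $X$. This proves (\ref{eq:a}).

Let $E$ be the event that $S\cup R_t$ contains the footprint of a rival in $\F-X$, and let $\pi=\Pr[E]$. This event depends only on the cells outside $R_t\cup X$.

A rival has at most $d$ cells in $R_t$. So, given any outcome of $S\setminus R_t$ for which $E$ holds, $S$ contains that rival's footprint with probability at least $\rho^d$. Hence $g(\F-X)\ge\rho^d\pi$, and (\ref{eq:a}) gives
\[
\mu_\F[X]\ge(1-\rho)^{|X|}\rho^d\pi/g(\F).
\]
Now suppose that $R_t\subseteq S$, that $S$ avoids $X$, and that $E$ fails. These three events are independent. Together they imply that the winner exists and is not a rival. Hence
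\[
\nu\ge\rho^{d+1}(1-\rho)^{|X|}(1-\pi)/g(\F).
\]
Divide the last inequality by $\rho$ and add the previous one to obtain (\ref{eq:b}).
\end{proof}

The next lemma controls all responses of the producer at once, however many cells the mempool uses.

\begin{lemma}\label{lem:net}
Let $K\ge f$ and $L=\ln(eK(d+1)/f)$. Draw $K$ independent transactions with laws $\mu_1,\dots,\mu_K$. Let $Z$ be the least nonnegative number such that
\[
\sum_{s=1}^K\mu_s[X]\le L|X|+f+Z
\]
for every finite $X$ that meets all $K$ sampled footprints. Then $\Pr[Z>z]\le e^{-z}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Suppose that $Z>z$, and let $X$ be a witness. Deleting from $X$ the cells that lie in no sampled footprint does not decrease the left side or increase the right side. So we may assume that every cell of $X$ lies in a sampled footprint. Fix an order on each footprint. Then $X$ is named by a set of $x=|X|$ pointers in $\{1,\dots,K\}\times\{1,\dots,d+1\}$, each giving a sample and a position in its footprint.

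Fix a set of $x$ pointers, and condition on the at most $x$ samples to which they refer. This determines $X$, if the pointers name $x$ distinct cells. If $\sum_s\mu_s[X]>Lx+f+z$, then the other samples contribute more than $(L-1)x+f+z$ to the sum. By independence, all of them meet $X$ with probability at most
\[
e^{-(L-1)x-f-z}=\Big(\frac f{K(d+1)}\Big)^xe^{-f-z}.
\]
The sum over all sets of pointers is $\big(1+\frac f{K(d+1)}\big)^{K(d+1)}e^{-f-z}\le e^{-z}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\delta>0$. Suppose that the includers who follow the Sampling Rule serve in all $T$ slots and hold $K\ge f$ list positions in total, where
\[
K>3(h+1)^{3/2}\Lambda\,\Phi .
\]
Then the rule is $(f,T,\delta)$-resistant. Their views may be any finite sets of valid transactions containing the target, and any other includers may act arbitrarily.
\end{theorem}

\begin{proof}
Stop the process if a block is rejected or writes a cell of $R_t$. Until then, $t$ is alive in every view. For a list position $s$, let $\F_{s,i}$ be its owner's alive set before slot $i$, and let $\mu_{s,i}$ be the corresponding law. Then $\F_{s,i+1}=\F_{s,i}-X_i$. Define
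\[
G_i=\Big(\prod_{s=1}^Kg(\F_{s,i})\Big)^{1/K}\in(0,1].
\]

\emph{Two unlikely events.} Let $Z_i$ be the variable of Lemma~\ref{lem:net} for slot $i$, with $Z_i=0$ after stopping. Given the past, $\mathbb E[e^{Z_i/2}]\le2$. By Markov's inequality applied to $e^{\sum_iZ_i/2}$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Z}
\sum_iZ_i\le2T\ln2+2\ln(2/\delta).
\end{equation}
Let $\nu_s$ be the probability that a sample from $\mu_{s,T}$ is a non-rival. These numbers are determined before slot $T$. The probability that $\sum_s\nu_s>\ln(2/\delta)$ and yet no non-rival is listed in slot $T$ is at most $\delta/2$.

We show that the producer cannot succeed outside these two events. Suppose that he does. Then (\ref{eq:Z}) holds, $\sum_i|X_i|\le fT$, and $\sum_s\nu_s\le\ln(2/\delta)$. Put $\theta_i=L|X_i|+f+Z_i$. Each $X_i$ meets all the samples of its slot, so $\sum_s\mu_{s,i}[X_i]\le\theta_i$. Since $f\ge1$ and $1/\rho\le2f$,
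\begin{equation}\label{eq:sum}
\sum_{i=1}^T\theta_i+\frac{\ln(2/\delta)}\rho\le Tf(L+3)+4f\ln(2/\delta)=Tf\Lambda .
\end{equation}

\emph{The first $T-1$ slots.} By (\ref{eq:a}) and the inequality of arithmetic and geometric means over the positions,
\[
\frac{G_{i+1}}{G_i}\le(1-\rho)^{-|X_i|}\Big(\prod_s\mu_{s,i}[X_i]\Big)^{1/K}\le(1-\rho)^{-|X_i|}\,\frac{\theta_i}K .
\]

\emph{The last slot.} Sum (\ref{eq:b}) over the positions, and use $\sum_s1/g(\F_{s,T})\ge K/G_T$. This gives
\[
\rho^d(1-\rho)^{|X_T|}\le G_T\cdot\frac{\theta_T+\ln(2/\delta)/\rho}{K}.
\]

Combine these bounds with $G_1\le1$. Applying the same mean inequality over the slots, together with (\ref{eq:sum}),
\[
\rho^d(1-\rho)^{fT}\le\frac{\theta_T+\ln(2/\delta)/\rho}{K}\prod_{i<T}\frac{\theta_i}K\le\Big(\frac{f\Lambda}K\Big)^T .
\]
Take $T$th roots, and use $f\rho\le h+1$ and (\ref{eq:stirling}):
\[
K\le\Lambda\,(f\rho)\,\rho^{-(h+1)}(1-\rho)^{-f}\le3(h+1)^{3/2}\Lambda\,\Phi .
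\]
This contradicts the hypothesis.
\end{proof}

\begin{corollary}\label{cor}
Fix $d\ge1$ and $\delta\in(0,1)$. Let $f^*$ be the largest $f$ for which some rule of capacity $K$ is $(f,T,\delta)$-resistant, and let $K\to\infty$.
\begin{enumerate}
\item For fixed $T$, $\ \Omega\big((K/\log K)^{T/(T+d)}\big)\le f^*\le O\big(K^{T/(T+d)}\big)$.
\item For $T=T(K)$, we have $f^*=\Theta(K)$ if and only if $T=\Omega(\log K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $h\le d$, (\ref{eq:Phi}) gives $\Phi=\Theta(f^{1+h})$, uniformly in $T$. Also $\Lambda=\ln(K/f)+O(1)$. By Theorem~\ref{th:lower}, a resistant rule with $f\ge d$ has $K=\Omega(f^{1+h})$. By Theorem~\ref{th:upper}, it suffices that $K\ge f$ and $K\ge Cf^{1+h}(1+\ln(K/f))$, for a constant $C$. This gives the first claim.

If $f^*=\Omega(K)$, the lower bound forces $(f^*)^{h}=O(1)$, that is, $T=\Omega(\log K)$. Conversely, if $T=\Omega(\log K)$, then $f^h=O(1)$ for all $f\le K$. The sufficient condition then holds for $f=\lfloor\varepsilon K\rfloor$ with a small constant $\varepsilon$, and the lower bound gives $f^*=O(K)$.
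\end{proof}

\section{Basis TFM}

\subsection{The Exact Capacity for One Slot}

\begin{theorem}\label{th:exact}
For a common view, the greedy basis has at most $\binom{f+d+1}{d+1}$ members, and listing it is strongly $(f,0)$-resistant. Every strongly $(f,\delta)$-resistant rule has capacity at least $(1-\delta)\binom{f+d+1}{d+1}$.
\end{theorem}

\begin{proof}
The $v_t$ are homogeneous polynomials of degree $d+1$ in $f+1$ variables. These form a space of dimension $\binom{f+d+1}{d+1}$, which bounds the size of the basis.

Consider an approved block. Let $X$ be the set of written cells that lie in footprints of transactions ranked above $t$, and suppose that $|X|\le f$. If $t$ is listed, the block writes a cell of $R_t$. Otherwise $v_t$ is a linear combination of the $v_\ell$ of listed transactions ranked above $t$, and each such $R_\ell$ meets $X$.

Let $y$ be the coefficient vector of the univariate polynomial $\prod_{x\in X}(\zeta-x)$, padded with zeros. Then $\lambda_z(y)=0$ if and only if $z\in X$. So every such $v_\ell$ vanishes at $y$, and hence $v_t$ does too. This means that $X$ meets $R_t$.

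For the lower bound, take cells $1,\dots,f+d$. For each $d$-subset $A$ and each $j$ with $1\le j\le f+d+1-\max A$, create a transaction $(A,j)$ with dependencies $A$ and a fresh sender. Here $\max\emptyset=0$. Each transaction is valid exactly as long as its footprint is unwritten, and writes only its sender cell. The map $(A,j)\mapsto A\cup\{\max A+j\}$ is a bijection onto the $(d+1)$-subsets of $\{1,\dots,f+d+1\}$. Choose strictly decreasing fees so that the sets $A$ appear in order of nondecreasing maximum, and the copies of each $A$ appear consecutively in order of $j$.

Let $(A,j)$ be the target. Let the transactions above it be fakes, and let those below it belong to other users. If the target is not listed, the producer writes the cells of $\{1,\dots,\max A\}\setminus A$ and the sender cells of $(A,1),\dots,(A,j-1)$. These are $(\max A-d)+(j-1)\le f$ cells outside the target's footprint, and they invalidate everything ranked above it. He then executes the listed transactions that are still valid. Their writes are not counted and do not touch the target.

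So each of the $\binom{f+d+1}{d+1}$ transactions must be listed with probability at least $1-\delta$. Summing these probabilities gives the bound.
\end{proof}

\subsection{Properties of the Basis TFM}
Let $M_0$ be the set of user transactions that cover the burn. Call a set of transactions \emph{independent} if its polynomials are linearly independent. Let $\OPT(M)$ be the largest total committee fee of an independent subset of $M$. The greedy basis attains it, by the greedy theorem for matroids.

For a target $t\in M_0$, let $f_{BP}$ be its producer fee, and let $W$ be the number of cells that the other user transactions write. Let $\Sigma$ be the producer's reward when everyone follows the allocation rules. He loses this reward if the block is rejected.

\begin{theorem}\label{th:tfm}
Assume one slot, a common view, zero processing costs, no congestion, and $m\,c_{Incl}\ge\binom{f+d+1}{d+1}$. Assume also that no user transaction writes a cell in the footprint of another, and that the producer can write $R_t$ only by executing $t$. Then the Basis TFM has the following properties.
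\begin{enumerate}
\item It is DSIC.
\item It is MCBN when each includer's bribe is at most $(\OPT(M_0)-\OPT(M_0\setminus\{t\}))/m$ and is paid only if $t$ is on no list. Moreover, no coalition of includers gains from changing its lists or from adding fakes, even fakes that are later invalidated.
\item It is MBBN when the producer's bribe for omitting $t$ is at most
\[
\min\big\{\Sigma,\ f_{BP}+r\cdot\max\{f+1-W,\,0\}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The producer executes a user transaction exactly when its bid covers the burn. It is therefore dominant to offer zero fees, and to cover the burn if and only if the transaction is worth at least that much.

(2) Under the allocation rules each includer earns $\OPT(M_0)/m$. After any deviation, the user transactions that pay a committee fee form an independent subset of $M_0$. They pay at most $\OPT(M_0)$, and at most $\OPT(M_0\setminus\{t\})$ if $t$ is on no list. In the second case each includer loses at least as much as its bribe. A fake that is not executed pays nothing to anyone. A fake that is executed returns to the coalition at most what the coalition paid for it. So the coalition's total utility cannot rise.

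(3) Following the allocation rule collects every user's producer fee, and the producer's own transactions yield no net income. If he includes $t$, he gets no bribe and earns at most $\Sigma$. If he omits $t$ and the block is rejected, he gets only the bribe, which is at most $\Sigma$.

Suppose that he omits $t$ from an approved block. Then the block writes no cell of $R_t$. Theorem~\ref{th:exact} applies to the mempool together with his fakes, so the block writes at least $f+1$ cells. His own transactions write at least $f+1-W$ of them. He thus gives up $f_{BP}$ and burns at least $r\max\{f+1-W,0\}$, and the bribe does not exceed this loss.
\end{proof}

\section{Variation of Our Results}\label{app:var}

The Camouflage Attack uses a large mempool when $T$ is large. The next theorem shows how the bounds change when the mempool is limited. Its last part also drops footprints, and so covers targets whose dependencies change often without invalidating them.

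\begin{theorem}
Suppose that every view has at most $N$ transactions, and let $\delta>0$. In parts 1 and 3, the $K$ positions are held by includers who follow the stated rule and serve in all $T$ slots.
\begin{enumerate}
\item Listing independent uniform samples of the alive transactions is $(f,T,\delta)$-resistant if $K\ge f$ and $K>\Lambda f(N/f)^{1/T}$.
\item If $f\ge h$ and $N\ge fT$, every $(f,T,\delta)$-resistant rule has
\[
K\ge\frac{1-\delta}2\min\Big\{\frac\Phi{174},\ \frac{f(N/f)^{1/T}}{12(h+1)}\Big\}.
\]
\item Let validity be an arbitrary function of the state, with executed transactions invalid afterwards. Suppose that a block writing $x$ cells can lead to at most $2^{\omega x}$ states. Let the includers sample uniformly among the transactions of their views that have been valid after every block so far. If
\[
K>\Big((\omega+1)\ln2+2+\frac{3\ln(2/\delta)}T\Big)f\,(N/f)^{1/T},
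\]
then with probability at least $1-\delta$ the producer cannot keep $t$ valid and unexecuted after each of $T$ approved blocks using at most $fT$ writes.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Follow the proof of Theorem~\ref{th:upper}, with $G_i$ the geometric mean of the sizes $|\F_{s,i}|$. Now $\mu_{s,i}[X_i]=|\F_{s,i+1}|/|\F_{s,i}|$, so $G_1\le N$ and $G_{i+1}\le G_i\theta_i/K$. Take $\nu_s=1/|\F_{s,T}|$, the probability of sampling $t$ itself. Outside the two unlikely events, success requires $K/G_T\le\sum_s\nu_s\le\ln(2/\delta)$. Hence
\[
\frac fN\le\frac{f\ln(2/\delta)}K\prod_{i<T}\frac{\theta_i}K\le\Big(\frac{f\Lambda}K\Big)^T,
\]
because $\sum_i\theta_i+f\ln(2/\delta)\le Tf\Lambda$. This contradicts the hypothesis.

(2) In the proof of Theorem~\ref{th:lower}, set $Q=nT$ and fix the bits that belong to no digit. Allow each digit only $P'=\min\{P,\lfloor(N/(nT))^{1/T}\rfloor\}$ values, and keep the strategy unchanged. Since $n\le f$, we have $P'\ge1$. The mempool has $nT(P')^T\le N$ transactions, and the failure bound (\ref{eq:fail}) becomes $2K/(P'n)$. Since $T^{1/T}<3/2$, we have $P'\ge\min\{P,(N/f)^{1/T}/3\}$. Finally, $n\ge f/(4(h+1))$ and $Pn\ge\Phi/174$.

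(3) Replace Lemma~\ref{lem:net} by a direct union bound. For a state $\sigma$, let $\mu_s[\sigma]$ be the probability that sample $s$ is valid in $\sigma$. All samples are invalid in $\sigma$ with probability at most $\exp(-\sum_s\mu_s[\sigma])$. An approved block writes $x\ge1$ cells, and $\sum_{x\ge1}2^{\omega x}2^{-(\omega+1)x}=1$. So, except with probability $e^{-z}$, every approved block with $x$ writes leads to a state with $\sum_s\mu_s[\sigma]\le x(\omega+1)\ln2+z$.

Define $Z_i$ accordingly, and repeat the proof of (1) with $\theta_i=|X_i|(\omega+1)\ln2+Z_i$. By (\ref{eq:Z}), the quantity $\sum_i\theta_i+f\ln(2/\delta)$ is at most $Tf$ times the bracket in the statement.
\end{proof}

\end{document}
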